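# Location and design of several competitive facilities: a dichotomy for separable attraction laws

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm enters a planar market with $n$ consumers and may open several facilities, choosing their sites and qualities. Attraction is, up to monotone rescaling, a quality level minus $c(d)$. Here $d$ is Euclidean distance and $c$ is an analytic function with positive derivative, common to all consumers. A consumer is won when some new facility attracts it at least as much as the competition does. The firm maximises sales minus costs.

We determine how the difficulty of this problem depends on $c$ when facilities are chosen from a finite list, each with its own cost. If $c$ satisfies the weak Ma–Trudinger–Wang condition of optimal transport, market areas are connected and the optimal profit can be approximated within a factor 25 in polynomial time. Otherwise any number of market areas can border each other pairwise and, for polynomial-time computable $c$, approximation within $n^{1/2-\varepsilon}$ is NP-hard. The factor $\sqrt n$ is always attainable. Exponential and Gaussian distance decay fall in the first class, and gravity attraction in the second. For gravity attraction with a rational exponent, hardness persists when sites are free in the plane and cost is proportional to quality, subject to a minimal quality.

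**Keywords:** Competitive location, Facility design, Market areas, Distance decay, Ma–Trudinger–Wang condition, Approximability.

## 1 Introduction

A retail chain entering a market seldom opens only one outlet. It decides how many to open, where to put them and how attractive to make each of them. These decisions interact, because a consumer within reach of two outlets yields income only once. This paper studies how hard it is to take them together.

Demand is located at finitely many points, and each consumer patronises the facility that attracts it most. The modeller must say how quality trades off against distance. Common choices subtract a linear or quadratic travel cost from quality, or multiply quality by a power, exponential or Gaussian decay. All of these are *separable*: after monotone changes of scale, attraction is a quality level minus a function $c$ of distance.

For one new facility the choice matters little. Plastria and Carrizosa (2004) reduced profit maximisation, for very general attraction functions, to subproblems on at most three consumers. With Euclidean distances, gravity attraction and quadratic travel costs are even handled by the same geometry of circles.

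Our aim is to show that with several facilities the choice is decisive, and to find the dividing line among analytic separable laws. For selection from a finite list of facilities there are just two behaviours. Either market areas always form a planar map, and a fixed fraction of the optimal profit can be secured efficiently. Or they can realise every complete graph, and then, for computable laws, the problem is essentially as hard to approximate as if there were no geometry at all. Among the travel costs $d^q$, only $q=1$ and $q=2$ behave in the first way. For gravity attraction we also prove hardness in the continuous model of Plastria and Carrizosa, once several facilities are allowed.

The dividing line is a curvature condition from optimal transport, due to Ma, Trudinger and Wang (2005) and, in its weak form, to Trudinger and Wang (2009). Its link with connected cells was discovered by Loeper (2009), and our Lemma 6 adapts the proof of Kim and McCann (2010). Lee and Li (2012) study the condition for functions of distance. What we believe to be new is that one local violation produces every complete graph, and that the condition decides the approximability of a location problem.

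Location and design of several facilities was studied for probabilistic consumers by Aboolian, Berman and Krass (2007). He, Cheng and Dong (2026) consider the tractability of distance decay in a gradual covering model without quality choice. Aurenhammer and Edelsbrunner (1984) showed that gravity market areas can be disconnected and have quadratic total complexity. This alone does not give our hardness result, since a dense adjacency graph may be bipartite. Marx and Pilipczuk (2015) used planar Voronoi diagrams to select $k$ covering facilities with exponent $O(\sqrt k)$. Under the Exponential Time Hypothesis we exclude any exponent $o(k)$ for gravity attraction. The algorithmic tools we borrow are credited where they are used.

Section 2 describes the model and states the main theorem. Section 3 develops the geometry of market areas, and Section 4 derives the algorithms and lower bounds. Section 5 treats free location in the plane and other distance measures.

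## 2 The multi-facility location and design model

A *law* is a real analytic function $c:\,]0,+\infty[\,\to\mathbb R$ with $c'>0$. We let $c(0)$ be its limit at $0$, possibly $-\infty$. A facility with site $x\in\mathbb R^2$ and quality level $u\in\mathbb R$ exerts at the point $z$ the attraction
$$u-c(\|z-x\|),$$
where $\|\cdot\|$ is the Euclidean norm.

**Examples 1** Additive attraction is already of this form. A multiplicative attraction with quality $\alpha$ takes this form after passing to logarithms, with $u=\log\alpha$. Thus gravity attraction $\alpha/d^p$ has $c(d)=p\log d$, exponential decay $\alpha e^{-d}$ has $c(d)=d$, and Gaussian decay $\alpha e^{-d^2}$ has $c(d)=d^2$.

There is a set $A$ of $n$ consumers. Consumer $a$ has a location $z_a$, a weight $\omega_a>0$ and a decisive attraction $\mu_a\in\mathbb R$, which is the best the competition offers it. For $B\subseteq A$ we write $\omega(B)=\sum_{a\in B}\omega_a$.

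The firm has a finite list $J$ of options. Option $j$ is a facility $(x_j,u_j)$ with a cost $\gamma_j\ge0$. It captures the consumers in
$$Capt(j)=\{a\in A\mid u_j-c(\|z_a-x_j\|)\ge\mu_a\}.$$
The problem is
$$\max_{F\subseteq J}\ \Pi(F),\qquad \Pi(F)=\omega\Big(\bigcup_{j\in F}Capt(j)\Big)-\sum_{j\in F}\gamma_j. \tag{1}$$
Its optimal value $\Pi^*$ is nonnegative. An algorithm approximates (1) *within* $r$ if it returns $F$ with $\Pi(F)\ge\Pi^*/r$.

The data are rational. Our algorithms count a comparison of two attractions, or of an attraction with $\mu_a$, as one step. For the lower bounds we need $c$ to be *effective*: on each compact subinterval of $]0,+\infty[$, the function and its first four derivatives can be evaluated to $N$ digits in time polynomial in $N$. All laws named in this paper are effective when their parameters are rational.

Put $C(y)=c(\|y\|)$ and $\Psi=\nabla C$. At $y\ne0$ the Hessian of $C$ has radial eigenvalue $c''(\|y\|)$ and tangential eigenvalue $c'(\|y\|)/\|y\|$. Hence, if $c''(\|y\|)\neq0$, the map $\Psi$ has a local inverse $Z$ near $g=\Psi(y)$. We then write $H=\nabla^2C\circ Z$ for the Hessian as a function of the gradient.

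**Definition 2** The law $c$ is *regular* if, for every $y\ne0$ with $c''(\|y\|)\ne0$ and every orthonormal pair $e,f$,
$$\frac{d^2}{ds^2}\Big|_{s=0}\langle f,H(\Psi(y)+se)f\rangle\le0. \tag{2}$$
Otherwise it is *irregular*.

This is the weak Ma–Trudinger–Wang condition, imposed wherever it is defined. Affine laws satisfy it vacuously.

In a finite family of facilities, the *market area* of a member is the open set where it is strictly more attractive than all the others. Two members are *rivals* if at some point both are strictly more attractive than all remaining members. They *share a border* if this happens along an arc on which they tie and which has their market areas on its two sides.

**Theorem 3** *Let $c$ be a law.*

1. *Problem (1) can be approximated within $\sqrt n$ in polynomial time.*
2. *If $c$ is regular, every nonempty market area is connected, and the rivalry graph of the facilities with nonempty market area is planar. Problem (1) can be approximated within 25 in polynomial time.*
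3. *If $c$ is irregular, there are arbitrarily large families in which every two facilities share a border. If $c$ is also effective, approximating (1) within $n^{1/2-\varepsilon}$ is NP-hard for every $\varepsilon\in\,]0,1/2[$.*

The next two sections prove this theorem.

## 3 Market area view

We work with the disutility $T_j(z)=C(z-x_j)-u_j$, so that lower values are preferred. The market area of $j$ in a family $F$ is denoted by $V_j(F)$.

### 3.1 Regular laws

Condition (2) is local, but it has strong global consequences.

**Lemma 4** *Let $c$ be regular and not affine. Let $\Omega$ be the open disc about $0$ of radius $R=\sup c'\le+\infty$.*

1. *We have $c''>0$ and $c'(0+)=0$, so $\Psi$ is a homeomorphism of $\mathbb R^2$ onto $\Omega$.*
2. *The function $C$ is twice continuously differentiable on $\mathbb R^2$. For $e\perp f$, the function $\langle f,H(\cdot)f\rangle$ is concave on every chord of $\Omega$ parallel to $e$.*
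3. *If $R=+\infty$, then $c(d)-c(0)$ is a multiple of $d^2$.*

**Proof.** Let $I=\,]d_0,d_1[$ be a maximal interval on which $c''\ne0$. On $I$ we may use $t=c'(d)$ as the variable. Taking $e$ radial in (2) shows that the tangential eigenvalue $b(t)=t/d(t)$ is concave. Its derivative
$$b'(t)=\frac1d-\frac{t}{d^2c''(d)}$$
is therefore nonincreasing in $t$. Note that $c''(d_0)=0$ and $c'(d_0)>0$ if $d_0>0$.

Suppose $c''<0$ on $I$. As $d\downarrow d_0$, the variable $t$ increases and $b'\to+\infty$, through the first term if $d_0=0$ and through the second otherwise. This is impossible, so $c''>0$ on $I$.

If now $d_0>0$, then $b'\to-\infty$ while $t$ decreases, which is again impossible. Thus $d_0=0$ and $I$ is the only such interval. Analyticity gives $d_1=+\infty$. A concave function is bounded above on bounded intervals, so $b=t/d$ forces $c'(0+)=0$. This proves 1.

By (2), the concavity in 2 holds on chords that avoid the origin. For orthonormal $e,f$ and $0<\tau<R$, the function $s\mapsto\langle f,H(se+\tau f)f\rangle$ is even and concave, hence nonincreasing for $s>0$. Letting $\tau\downarrow0$ shows that $b$ is nonincreasing.

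Since $b$ is also concave and positive, $b'$ is bounded near $0$ and $b$ has a finite limit $b_0>0$ there. The radial eigenvalue equals $1/d'(t)=b^2/(b-tb')$, and it tends to $b_0$ too. So the Hessian extends continuously to the origin. Concavity on the remaining chords follows by continuity, which proves 2.

Finally, a positive, concave, nonincreasing function on $]0,+\infty[$ is constant. Hence $R=+\infty$ gives $c'(d)=b_0d$. □

**Examples 5**

*Example 5.1.* The laws $d$ and $d^2$ are regular, the second because $H$ is constant.

*Example 5.2.* The law $\sqrt{1+d^2}$ is regular. Here $H(g)=\sqrt{1-\|g\|^2}\,(\mathrm{Id}-gg^{\mathsf T})$, so that
$$\langle f,H(se+\tau f)f\rangle=(1-\tau^2)\sqrt{1-\tau^2-s^2},$$
which is concave in $s$.

*Example 5.3.* By Lemma 4 every nonconvex law is irregular. This covers gravity attraction, the attraction $\alpha/(h+d^2)$ with $h>0$, and the travel costs $d^q$ with $0<q<1$.

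*Example 5.4.* For $q>1$, $q\ne2$, the law $d^q$ is irregular by part 3 of Lemma 4.

**Lemma 6** *Let $c$ be regular and not affine. For any two facilities $i,j$, the map $z\mapsto\Psi(z-x_j)$ takes the set $\{T_j<T_i\}$ to a convex set.*

**Proof.** Put $v=x_j-x_i$. The case $v=0$ is trivial. Otherwise it suffices to prove that
$$G(g)=C(Z(g))-C(Z(g)+v)$$
is quasiconvex on $\Omega$.

We use the following criterion (Crouzeix, 1980). A twice continuously differentiable function with nowhere vanishing gradient on an open convex set is quasiconvex if its second derivative is nonnegative in every direction orthogonal to the gradient.

The function $G$ is twice continuously differentiable away from $0$. Fix $g_0\ne0$ and put $g_1=\Psi(Z(g_0)+v)$. Then $w=g_1-g_0$ is nonzero, and so is $\nabla G(g_0)=-H(g_0)^{-1}w$.

Let $e$ be orthogonal to this gradient. Let $\dot y,\ddot y$ be the derivatives at $s=0$ of $y(s)=Z(g_0+se)$, so that $\dot y\perp w$. By Lemma 4,
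$$\varphi(t)=\langle\dot y,H(g_0+tw)\dot y\rangle+\langle g_0+tw,\ddot y\rangle$$
is concave on $[0,1]$. The second derivative of $G$ at $g_0$ in direction $e$ equals $\varphi(0)-\varphi(1)$.

Differentiating $\Psi(y(s))=g_0+se$ twice gives
$$\nabla^3C[\dot y,\dot y,\cdot\,]+\langle H(g_0)\ddot y,\cdot\,\rangle=0.$$
Evaluated at $H(g_0)^{-1}w$, this identity says that $\varphi'(0)=0$. By concavity $\varphi(1)\le\varphi(0)$, as required.

The criterion now applies in a thin convex neighbourhood of any segment avoiding $0$. The quasiconvexity inequality extends to the other segments by continuity. □

**Theorem 7** *Let $c$ be regular and $F$ a finite family of facilities. Every nonempty market area is connected, and the rivalry graph of the facilities with nonempty market area is planar. The whole family has at most $3|F|$ pairs of rivals.*

**Proof.** If $c$ is not affine, $V_j(F)$ is homeomorphic to a convex set by Lemma 6. If $c$ is affine, the triangle inequality shows that $V_j(F)$ is star-shaped about $x_j$. So nonempty market areas are connected, in every family.

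Choose a point $o_j$ in each nonempty $V_j(F)$. For rivals $i,j$ with nonempty market areas, put
$$O_{ij}=V_i(F\setminus\{j\})\cup V_j(F\setminus\{i\}).$$
Both sets on the right are open and connected, and rivalry means that they meet. So $O_{ij}$ contains a polygonal arc from $o_i$ to $o_j$. We take these arcs in general position.

At a point of $O_{ij}$ only $i$ or $j$ can be most attractive. Hence arcs belonging to disjoint pairs do not meet. By the Hanani–Tutte theorem, a graph drawn so that independent edges cross an even number of times is planar (Tutte, 1970). A planar graph has at most three edges per vertex.

It remains to show that a facility $j$ with empty market area has at most three rivals. There are at most three other facilities $i$ whose sets $\{T_j<T_i\}$ already have empty intersection. For nonaffine $c$ this follows from Lemma 6 and Helly's theorem. For affine $c$, some $i\neq j$ has $T_i(x_j)\le T_j(x_j)$, and then $T_i\le T_j$ everywhere. Deleting a rival of $j$ makes the market area of $j$ nonempty, so every rival is among these facilities. □

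### 3.2 Irregular laws

We first build a complete rivalry graph from polynomials. We then show that these polynomials appear, after magnification, wherever (2) fails.

Fix $m\ge3$ and put $K=32m^2$ and $\theta=K^{-2m}$. For $j=1,\dots,m$ define
$$s_j=K^{j-m},\qquad \eta_j=j/m,\qquad P_j(\xi,\eta)=s_j^2(\eta-\eta_j)^2-2s_j\xi .$$

**Lemma 8** *For all $i<j$ there is a point $(\xi_{ij},\eta_{ij})\in[0,4]^2$ at which $P_i=P_j\le P_l-\theta$ for every $l\notin\{i,j\}$.*

**Proof.** Put $\sigma=s_i/s_j\le1/K$ and $\rho=\sqrt{2\sigma-\sigma^2}\le1/(4m)$. The number $D=(\eta_j-\eta_i)/(1-\rho)$ lies in $[1/m,2]$. Take
$$\xi_{ij}=s_iD^2,\qquad \eta_{ij}=\eta_i+D=\eta_j+\rho D.$$
Substitution gives $P_i=P_j=-s_i^2D^2$.

For $l<i$ we have $P_l\ge-2s_ls_iD^2\ge-s_i^2D^2/2$.

For $l>i$, $l\ne j$, we have $|\eta_{ij}-\eta_l|\ge1/m-\rho D\ge1/(2m)$. Therefore
$$P_l\ge s_l\big(s_l/(4m^2)-8s_i\big)\ge0.$$

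In both cases the gap is at least $s_1^2/(2m^2)\ge\theta$. □

**Theorem 9** *Let $c$ be irregular and $m\ge3$.*

1. *There are $m$ facilities every two of which share a border.*
2. *If $c$ is effective, one can compute in time polynomial in $m$ rational facilities $(x_j,u_j)$, points $z_{ij}$, numbers $\mu_{ij}$ and a margin $\Delta\ge2^{-O(m\log m)}$ with the following property. At $z_{ij}$, facilities $i$ and $j$ have attraction at least $\mu_{ij}+\Delta$, and all others have attraction at most $\mu_{ij}-\Delta$.*

*The sites, levels and points may be taken within any fixed positive distance of $-y_0$, $C(y_0)$ and $0$ respectively, where $y_0\ne0$ depends only on $c$.*

**Proof.** Let (2) fail for $y_0,e,f$. Failure is an open condition, so we may take these vectors rational. Put $g_0=\Psi(y_0)$ and expand
$$\tfrac12\langle f,H(g_0+se)f\rangle=\kappa_0+\kappa_1s+\kappa_2s^2+O(s^3),\qquad\kappa_2>0.$$
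For small $\delta>0$ define the facilities by
$$g_j=g_0+\delta s_je-2\kappa_2\delta^4s_j^2\eta_jf,\qquad x_j=-Z(g_j),\qquad u_j=C(Z(g_j))-\kappa_2\delta^6s_j^2\eta_j^2 .$$
We observe them at the points
$$z=z(\xi,\eta)=\delta^2\eta f-(\kappa_1\delta^4\eta^2+2\kappa_2\delta^5\xi)e,\qquad|\xi|,|\eta|\le5.$$
Since $0<s_j,\eta_j\le1$, the constants in the following estimates are independent of $m$.

Let $\Phi(g,z)=C(Z(g)+z)-C(Z(g))$, so that $T_j(z)=\Phi(g_j,z)+\kappa_2\delta^6s_j^2\eta_j^2$. The function $\Phi(g,z)-\langle g,z\rangle-\frac12\langle z,H(g)z\rangle$ is smooth and is $O(\|z\|^3)$, as is its gradient in $g$. Hence
$$\Phi(g_j,z)-\Phi(g_0,z)=\langle g_j-g_0,z\rangle+\tfrac12\langle z,(H(g_j)-H(g_0))z\rangle+O(\delta^7).$$
The first term on the right equals
$$-\kappa_1\delta^5s_j\eta^2-2\kappa_2\delta^6s_j\xi-2\kappa_2\delta^6s_j^2\eta_j\eta .$$
We have $H(g_j)-H(g_0)=O(\delta)$ and $z=\delta^2\eta f+O(\delta^4)$. So the second term equals
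$$\kappa_1\delta^5s_j\eta^2+\kappa_2\delta^6s_j^2\eta^2+O(\delta^7).$$
The terms of order $\delta^5$ cancel, and we obtain
$$T_j(z)=\Phi(g_0,z)+\kappa_2\delta^6\big(P_j(\xi,\eta)+O(\delta)\big). \tag{3}$$
The first term of (3) is the same for all facilities.

To prove 1, keep $\eta=\eta_{ij}$ and let $\xi$ run over $[\xi_{ij}-\theta/8,\xi_{ij}+\theta/8]$. Then $P_i$ and $P_j$ stay at least $\theta/2$ below the other polynomials, and their difference changes sign. For $\delta$ small enough, (3) gives a point where $T_i=T_j<T_l$ for all other $l$. The gradients of $T_i$ and $T_j$ differ there, because $x_i\ne x_j$ and $\Psi$ is injective near $y_0$. The implicit function theorem yields a common border.

To prove 2, take $z_{ij}=z(\xi_{ij},\eta_{ij})$. Let $\delta$ be a constant multiple of $\theta$, so small that the error $O(\delta)$ in (3) is at most $\theta/4$. At $z_{ij}$, facilities $i$ and $j$ then beat all others by at least $\kappa_2\delta^6\theta/2$. Put $\mu_{ij}$ in the middle of this gap.

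Near the points concerned, attraction is Lipschitz in site, level and consumer location. Rounding all data to $O(m\log m)$ digits therefore preserves a margin $\Delta$ as stated. These digits can be computed in polynomial time, since $c$ is effective and $Z(g)$ is the fixed point of the local contraction $y\mapsto y-H(g_0)^{-1}(\Psi(y)-g)$. Decreasing the constant in $\delta$ gives the last assertion. □

In part 2 we may also shift the levels one at a time, by less than $\Delta/2$, so that any two attractions at a point $z_{ij}$ differ by at least $\Delta/m^{O(1)}$. All comparisons counted as single steps in Section 2 then take polynomial time on these instances.

## 4 Profit maximisation

### 4.1 General attraction

Call $(j,B)$ a *bundle* if $\emptyset\ne B\subseteq Capt(j)$ and its value $\omega(B)-\gamma_j$ is positive. If some bundles have disjoint consumer sets, opening their options earns at least the sum of their values. We apply the greedy rule of Lehmann, O'Callaghan and Shoham (2002).

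**Theorem 10** *Problem (1) can be approximated within $\sqrt n$ in polynomial time.*

**Proof.** As long as possible, choose a bundle of consumers not yet used that maximises value divided by $\sqrt{|B|}$. This takes polynomial time, since for given $j$ and $|B|$ the heaviest available consumers are best.

Split the consumers captured by an optimal solution among its facilities. This gives disjoint bundles $B_l$ with values $v_l$ summing to at least $\Pi^*$. Each of them meets a chosen bundle, and we charge it to the first one it meets.

A chosen bundle $B$ of value $v$ is charged at most $|B|$ times. Each bundle charged to it was available when $B$ was chosen, so $v_l\le v\sqrt{|B_l|/|B|}$. By the Cauchy–Schwarz inequality these values sum to at most $v\sqrt n$. □

### 4.2 Regular laws

Each consumer ranks the options by decreasing attraction, breaking ties by index. The options that capture it form an initial segment of its ranking. The idea is to let each consumer buy only its most preferred unit of a fractional solution. Theorem 7 then shows that conflicts between options are sparse.

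**Algorithm for regular laws**

**Step 1** Find an optimal solution $(\lambda,t)$ of
$$\max\Big\{\sum_a\omega_at_a-\sum_j\gamma_j\lambda_j\ \Big|\ t_a\le\sum_{j:\,a\in Capt(j)}\lambda_j,\quad 0\le t_a,\lambda_j\le1\Big\}.$$
Discard the options with $\lambda_j=0$.

**Step 2** Let $B_j$ consist of those $a\in Capt(j)$ for which the options ranked before $j$ have total $\lambda$-value less than 1. Put $\pi_j=\omega(B_j)-\gamma_j$. Say that distinct options $i,j$ *conflict* if $B_i\cap B_j\ne\emptyset$.

**Step 3** Open a conflict-free set $F$ with $\sum_{j\in F}\pi_j\ge\frac1{25}\sum_j\lambda_j\pi_j$.

We must show that Step 3 can be carried out. The next lemma uses the sampling argument of Clarkson and Shor (1989), in the manner of Chan and Har-Peled (2012). Let $N[j]$ consist of $j$ and the options in conflict with it.

**Lemma 11** *If $c$ is regular, every nonempty set $U$ of retained options contains some $j$ with $\sum_{i\in N[j]\cap U}\lambda_i\le25$.*

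**Proof.** For a regular law $c(0)$ is finite. So after lowering each $u_j$ by $j$ times a small common number, all rankings are given by strict inequalities. Rivalry below refers to these perturbed options.

Select each $j\in U$ independently with probability $\lambda_j/2$. Consider a conflict in $U$, say $a\in B_i\cap B_j$ with $i$ ranked before $j$. The options other than $i$ that $a$ ranks before $j$ have total value less than 1. With probability at least $1/2$, independently of the selection of $i$ and $j$, none of them is selected. Thus $i$ and $j$ are rivals in the sample with probability at least $\lambda_i\lambda_j/8$.

Taking expectations in Theorem 7 and summing over conflicting pairs in $U$, we get
$$\frac18\sum_{\{i,j\}}\lambda_i\lambda_j\le\frac32\sum_{j\in U}\lambda_j .$$
Hence the $\lambda$-weighted average, over $j\in U$, of the total value of the options of $U$ in conflict with $j$ is at most 24. Since $\lambda_j\le1$, the lemma follows. □

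**Theorem 12** *If $c$ is regular, Problem (1) can be approximated within 25 in polynomial time.*

**Proof.** The options $j$ with $a\in B_j$ either are all retained options capturing $a$, or have total value at least 1. In both cases $t_a\le\sum_{j:\,a\in B_j}\lambda_j$. Since Step 1 solves a relaxation of (1),
$$\Pi^*\le\sum_j\lambda_j\pi_j .$$
A conflict-free set $F$ has disjoint sets $B_j$, so $\Pi(F)\ge\sum_{j\in F}\pi_j$.

Step 3 is performed by the fractional local ratio method of Bar-Yehuda et al. (2006). We describe it for any set $U$ of retained options and any real values $\pi$.

First delete the options with $\pi_i\le0$, which does not decrease $\sum\lambda_i\pi_i$. If none remain, return the empty set. Otherwise take $j$ from Lemma 11, and obtain $\pi'$ by subtracting $\pi_j$ from every value in $N[j]$. Then $\pi'_j=0$. Find $F'\subseteq U\setminus\{j\}$ recursively for $\pi'$. Let $F=F'\cup\{j\}$ if this set is conflict-free, and $F=F'$ otherwise.

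In both cases $F$ meets $N[j]$. By induction and the choice of $j$,
$$\sum_{i\in F}\pi_i\ \ge\ \sum_{i\in F'}\pi'_i+\pi_j\ \ge\ \frac1{25}\sum_{i\in U}\lambda_i\pi'_i+\pi_j\ \ge\ \frac1{25}\sum_{i\in U}\lambda_i\pi_i .$$
The recursion has depth at most $|J|$. □

### 4.3 Irregular laws

We use two facts about graphs on $m$ vertices. For every $\varepsilon\in\,]0,1[$ it is NP-hard to approximate the independence number within $m^{1-\varepsilon}$ (Zuckerman, 2007). Under the Exponential Time Hypothesis (ETH), the existence of an independent set of size $k$ cannot be decided in time $h(k)m^{o(k)}$ for any computable $h$ (Chen et al., 2006). We may assume that there are no isolated vertices, by adding a vertex adjacent to all others.

**Theorem 13** *Let $c$ be irregular and effective. Approximating (1) within $n^{1/2-\varepsilon}$ is NP-hard for every $\varepsilon\in\,]0,1/2[$. Under ETH, the best solution with at most $k$ facilities cannot be found in time $h(k)L^{o(k)}$ for any computable $h$, where $L$ is the input length.*

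**Proof.** Given a graph on $\{1,\dots,m\}$, take the options of Theorem 9. For each edge $ij$ put a consumer of weight 1 at $z_{ij}$, with decisive attraction $\mu_{ij}$. It is captured by exactly the options $i$ and $j$.

Give option $j$ the cost $\deg(j)-1$, as in the reduction for abstract facility location of Feige et al. (2013). If $\iota(F)$ is the number of edges inside $F$, then
$$\Pi(F)=|F|-\iota(F).$$
Deleting one end of each edge inside $F$ leaves an independent set of at least this size. So $\Pi^*$ is the independence number. With at most $k$ facilities, profit $k$ is attainable exactly when there is an independent set of size $k$. As $n\le m^2$ and $L$ is polynomial in $m$, both claims follow. □

Theorems 7, 9, 10, 12 and 13 together prove Theorem 3.

## 5 Free location in the plane

### 5.1 Reduction to a finite list

Now let the firm choose any sites in a nonempty closed convex set $S$ and any levels $u\ge u_0$. Each facility costs $\gamma(u)$, where $\gamma$ is nonnegative and nondecreasing. For nonempty $B\subseteq A$ consider
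$$v_B=\min_{x\in S}\max_{a\in B}\big(\mu_a+c(\|x-z_a\|)\big). \tag{4}$$
The minimum is attained, by compactness of the sublevel set at any feasible point. The minimiser $x_B$ is unique, because the midpoint of two minimisers would be better. The candidate set of Plastria and Carrizosa (2004) also serves for several facilities.

**Lemma 14** *The optimal profit is attained using only the $O(n^3)$ options $(x_B,\max\{u_0,v_B\})$ with $1\le|B|\le3$.*

**Proof.** Facilities capturing nobody may be dropped. Let a facility capture $B\ne\emptyset$, so that its level is at least $\max\{u_0,v_B\}$. The convex sets $\{x\in S\mid\mu_a+c(\|x-z_a\|)<v_B\}$, for $a\in B$, have empty intersection. By Helly's theorem this already holds for some $B'\subseteq B$ with $|B'|\le3$. Then $v_{B'}=v_B$ and, by uniqueness, $x_{B'}=x_B$. The option of $B'$ captures $B$ at no greater cost. □

Whenever the three-consumer problems (4) can be solved exactly, Theorems 10 and 12 therefore apply to free location, with running time counted in real arithmetic operations. The linear programme causes no difficulty, since its constraint matrix has entries $0,\pm1$ (Vavasis and Ye, 1996).

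### 5.2 Gravity attraction

Theorem 13 relies on a prescribed list of options with individual costs. For gravity attraction neither is needed.

**Theorem 15** *Fix a rational $p>0$. Let all facilities, existing and new, attract according to $\alpha/d^p$. New facilities may be placed anywhere in $\mathbb R^2$, with any quality $\alpha\ge1$, at cost $\alpha$. Then both conclusions of Theorem 13 hold for the maximisation of captured weight minus total cost.*

**Proof.** Given a graph, apply Theorem 9 with $c(d)=p\log d$. Add a common constant to the levels and decisive attractions, exponentiate them and round. This gives rational sites $x_j$, qualities $\alpha_j\in[1,5/4]$ and one consumer for each edge.

The points $z_{ij}$ are distinct, since different pairs are best at them. The sites are distinct too. Indeed, if $x_i=x_j$ and $\alpha_i\ge\alpha_j$, then $j$ could not beat $i$ at $z_{jl}$ for a third index $l$. We can therefore compute $\zeta\in\,]0,1/8]$, with polynomially many digits, such that:

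- the sites and the points $z_{ij}$ are more than $4\zeta$ apart from each other;
- a facility within $\zeta$ of $x_j$, with quality within $\zeta$ of $\alpha_j$, captures exactly those edge consumers whose edges contain $j$.

Give each edge consumer the weight $w=\zeta/m^2$. Their total weight is less than $\zeta/2$.

Choose $\beta>0$ with $\beta$ and $\beta^p$ rational and $\beta(1+(2m)^{1/p})\le\zeta$. For each vertex $j$ add two consumers, called its *guards*, at $x_j\pm(\beta,0)$. Each has decisive attraction $\alpha_j/\beta^p$ and weight
$$\tfrac12\big(\alpha_j-w(\deg(j)-1)\big)\in\,]0,5/8].$$

These decisive attractions can be produced by actual competitors. For each consumer $a$, place an existing facility of quality $\mu_a\rho^p$ at distance $\rho\le\beta$ from it. This facility attracts $a$ by $\mu_a$, and any other consumer by at most $\mu_a(\rho/\beta)^p$. For small $\rho$ the latter value is below all decisive attractions. Polynomially many digits suffice for $\beta$, $\rho$ and their $p$th powers.

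For an independent set $F$, opening $(x_j,\alpha_j)$ for $j\in F$ earns $w|F|$.

Conversely, take any solution with positive profit. Total demand is less than $2m$, so every quality used is less than $2m$. A facility capturing a guard of $j$ thus lies within $\beta+\beta(2m)^{1/p}\le\zeta$ of $x_j$. In particular it captures no guard of another vertex.

Suppose a facility is not the sole captor of both guards of some vertex. Closing it loses at most $5/8+\zeta/2<1$ in sales and saves at least 1. Close such facilities one at a time. Each remaining facility then belongs to its own vertex $j$.

Such a facility has quality at least $\alpha_j$, because one of the guards is at distance at least $\beta$ from it. If its quality exceeds $\alpha_j+\zeta$, it costs more than all the weight it captures, and we close it too.

Let $F$ be the set of remaining vertices. Their facilities capture their guards and exactly the edges meeting $F$. The profit is at most
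$$-w\sum_{j\in F}(\deg(j)-1)+w\Big(\sum_{j\in F}\deg(j)-\iota(F)\Big)=w\big(|F|-\iota(F)\big).$$
No step lowered the profit or raised the number of facilities. Since $n\le m(m-1)/2+2m\le m^2$, we conclude as in Theorem 13. □

By Lemma 14 and Theorem 10, the exponent $1/2$ is best possible in this model. Enumeration finds the best $k$ facilities in $n^{3k+O(1)}$ operations, and under ETH the exponent cannot be made sublinear in $k$.

**Remark 16** The hard instances use numbers with polynomially many digits, so we do not claim hardness for data of polynomially bounded magnitude and precision. For free location with a common cost function, hardness has been proved for gravity attraction only. The constant 25 is not claimed to be optimal.

### 5.3 Other distance measures

For the attraction $u-N(z-x)$, with $N$ any norm, the affine case of Theorem 7 holds unchanged, as it uses only the triangle inequality. Part 2 of Theorem 3 therefore holds for linear travel costs and exponential decay under every norm.

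Theorem 9 does not use rotational symmetry. It needs only a point near which $C$ is smooth and computable, where the Hessian is invertible and (2) fails. Take $C=p\log N$, where $N$ is an $\ell_r$ norm, with $p>0$ and $1<r<+\infty$ rational. Let $y$ lie off the axes, put $g=\Psi(y)$, and let $f$ be a unit vector orthogonal to $g$.

The unit circle of $N$ has positive curvature in the direction of $y$, so $\langle f,\nabla^2C(y)f\rangle>0$. Homogeneity gives $\nabla^2C(y)y=-g$ and $\langle g,y\rangle=p$, so the Hessian is invertible. Moreover $H$ is homogeneous of degree 2. With $e=g/\|g\|$ we obtain
$$\langle f,H(g+se)f\rangle=(1+s/\|g\|)^2\langle f,H(g)f\rangle,$$
which violates (2). Part 3 of Theorem 3 thus holds for gravity attraction under each of these norms.
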